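# Reynolds-number-independent optimal control of planar Navier–Stokes flows with a vorticity penalty by two-level Oseen approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity tracking for the steady no-slip Navier–Stokes equations is studied on a bounded planar Lipschitz domain, with an unconstrained distributed control and a fixed positive penalty on the vorticity. The target may be arbitrarily large. Globally optimal velocities are shown to be bounded in $W^{1+s,2}$, $s<1/2$, uniformly in the viscosity $\nu\in[0,1]$. An Oseen iteration then reduces the problem exactly to a finite-dimensional one, with dimension and contraction factor independent of $\nu$. The global optimum is approximated within $\varepsilon$ by polylogarithmically many linear-quadratic Oseen problems, uniformly in $\nu$. Optimal values of unstabilized solenoidal Galerkin approximations converge with the uniform rate $h^{2s}$. In three dimensions, a uniform contraction result is proved for targets below a threshold independent of $\nu$.

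**Key Words.** Incompressible flow, high Reynolds number, global optimization, commutator estimate, two-level method, Banach contraction principle.

**AMS Subject Classification:** 49K20, 49N60, 35Q30, 65N30, 76D55.

## 1 Introduction

The numerical optimization of steady viscous flows is well understood near a nondegenerate solution at a fixed viscosity. Error estimates were obtained by Gunzburger, Hou and Svobodny [1], Casas, Mateos and Raymond [2], and recently Fuica and Jork [3]. Gradient-robust discretizations are studied by Neutsch and Wollner [4]. Global optimality was treated under smallness conditions by Málek and Roubíček [5] and Roubíček and Tröltzsch [6]. This theory relies on viscous coercivity or on the inverse of the linearized state equation, and it does not control its constants as the viscosity vanishes.

Pošta and Roubíček [7] proposed to solve a sequence of linear-quadratic problems governed by Oseen equations. Preconditioners for that iteration were developed by Leveque and Pearson [8]. The contraction theorem of [7] requires small cost weights, a small target, and controls of size $O(\nu^2)$. The experiments in [7] broke down at Reynolds numbers above about 6, and the authors suggested that stabilization would be needed there. They also asked whether iteration and mesh refinement can be performed simultaneously.

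We show that, in the plane, the vorticity term in the cost functional of [7] removes the dependence on the Reynolds number. The problem is

$$
(\mathcal P_\nu)\quad
\begin{cases}
\text{Minimize} & J(u,f):=\displaystyle\int_\Omega \frac\alpha2|u-u_d|^2+\frac\beta2|\operatorname{rot}u|^2+\frac12|f|^2\,dx\\[1mm]
\text{subject to} & (u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\quad \operatorname{div}u=0,\\
& u\in W^{1,2}_0(\Omega;\mathbb R^n),\quad f\in L^2(\Omega;\mathbb R^n).
\end{cases}
$$

The minimum is taken over pairs, so the response to a control need not be unique. For $n=2$, $\beta>0$, and arbitrary $\alpha\ge0$ and $u_d\in L^2$, we prove the following, with constants independent of $\nu\in[0,1]$.

- All global minimizers $(u,f)$ are bounded in $W^{1+s,2}\times W^{s,2}$ for each $s<1/2$ (Proposition 2.2).
- There is one coarse space such that the Oseen iteration contracts with factor $1/2$ whenever the coarse part of the velocity is fixed in a certain ellipsoid. The global minimizers correspond exactly to the minimizers of an analytic function on that ellipsoid (Propositions 3.2 and 3.3).
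- If $m$ is the dimension of the coarse space, $O(|\log\varepsilon|^{m+1})$ linear-quadratic Oseen problems yield a globally $\varepsilon$-optimal pair (Proposition 3.3).
- For nested solenoidal spaces with the usual approximation and inverse estimates, one step of this iteration per mesh suffices. The unstabilized Galerkin problem has an $O(h^{2s})$ error in the optimal value (Propositions 4.1 and 4.2).

To our knowledge, no viscosity-independent results of this kind were available for large data and no-slip walls. The constants, including $m$, depend on $\Omega,\alpha,\beta,u_d$ and may be large. For $n=3$ we treat only small targets (Proposition 3.4). Control constraints appear only in Remark 3.5.

Reduction of the state equation to finitely many unknowns goes back to Foias and Temam [9], and two-level solvers to Layton [10]. The closest algorithm is that of Li, Hawkins, Rebholz and Vargun [11], who make the Oseen iteration for the uncontrolled equation contractive by prescribing coarse data. Their coarse mesh size must be $O(\nu^4/\|f\|_{W^{-1,2}}^2)$. In our setting the coercivity comes from the cost functional instead. The bound on $u$ in $W^{1,2}$ and on $f$ in $L^2$ that the cost provides is exactly critical for $n=2$, and the main task is to improve it.

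For this purpose we prove an estimate of the type of Constantin, E and Titi [12] for the Stokes resolvent, valid up to a Lipschitz boundary, and combine it with a spectral form of Widman's hole filling [13]. We also use the extrapolation argument of Shneiberg [14] and the increment formula of [5, 6].

Let $V^0$ and $V^1$ be the closures of the smooth, compactly supported solenoidal fields in $L^2$ and $W^{1,2}$. Let $\mathbb P$ be the orthogonal projector of $L^2$ onto $V^0$, and $A$ the Stokes operator. We use the Hilbert scale $V^r$, $r\in\mathbb R$, with norms $\|v\|_r:=\|A^{r/2}v\|_{L^2}$. In particular, $\|v\|_1=\|\nabla v\|_{L^2}=\|\operatorname{rot}v\|_{L^2}$. The $L^2$ product and the dualities extending it are denoted by $(\cdot,\cdot)$. We put

$$
b(a,v,w):=((a\cdot\nabla)v,w)=:(B(a,v),w),\qquad
L_av:=\nu Av+B(a,v),\qquad N(u):=L_uu .
$$

Recall that $b(a,v,w)=-b(a,w,v)$ on $V^1$. Replacing $f$ by $\mathbb Pf$ preserves feasibility and lowers the cost unless $f=\mathbb Pf$. We therefore call $(u,f)$ *feasible* if $u\in V^1$ and $f=N(u)\in V^0$.

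## 2 The regularity of optimal flows

Except in Proposition 3.4, we assume throughout that

$$
\Omega\subset\mathbb R^2\text{ is a bounded Lipschitz domain},\quad
\alpha\ge0,\quad\beta>0,\quad u_d\in L^2(\Omega;\mathbb R^2),\quad 0\le\nu\le1. \tag{2.1}
$$

No constant below depends on $\nu$. Global minimizers exist by the direct method, also for $\nu=0$.

We use three known facts.

- **(S1)** For $0\le r<3/2$, $V^r$ is, with equivalent norms, the space of solenoidal fields in $W^{r,2}(\mathbb R^2)$ vanishing outside $\Omega$; see [15, Thm. 5.1] and [16, Thm. 1.3].
- **(S2)** For $0\le r<1/2$, the projector $\mathbb P:W^{r,2}(\Omega)\to V^r$ is bounded; see [15, 17].
- **(S3)** For all $p>4$ sufficiently close to $4$, the solution $v\in V^1$ of $-\Delta v+\nabla q=g$, $\int_\Omega q=0$, satisfies $\|\nabla v\|_{L^p}+\|q\|_{L^p}\le C\|g\|_{W^{-1,p}}$; see [18] and also [16].

By (S1) and the Sobolev and Hölder inequalities,

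$$
|b(a,v,w)|\le C\|a\|_{r_1}\|v\|_{1+r_2}\|w\|_{r_3} \tag{2.2}
$$

whenever $r_1+r_2+r_3=1$, $r_1,r_3\in[0,1)$ and $r_2\in[0,\frac12)$. Put $|a|_*:=\|a\|_{L^\infty}+\|a\|_1$, so that $|a|_*\le C_r\|a\|_{1+r}$ for $r>0$. Then

$$
\|B(a,v)\|_r\le C|a|_*\|v\|_{1+r},\qquad |r|<\tfrac12. \tag{2.3}
$$

For $r\ge0$ this follows from (S2), because functions in $L^\infty\cap W^{1,2}$ are multipliers of $W^{r,2}(\mathbb R^2)$. For $r<0$, interpolate the elementary cases $r=0$ and $r=-1$.

For $v\in V^2$, let $q_v$ be the mean-free pressure with $Av=-\Delta v+\nabla q_v$. Take $p$ as in (S3) and put $\gamma:=2/p<1/2$. Since $W^{1,p'}_0\subset W^{\gamma,2}$ and $(Av,\varphi)=(Av,\mathbb P\varphi)$, facts (S2) and (S3) give

$$
\|\nabla v\|_{L^p}+\|q_v\|_{L^p}\le C\|v\|_{2-\gamma}. \tag{2.4}
$$

Let $\mu_k^2$ be the eigenvalues of $A$, and let $u_k$ be the coefficients of $u$ in an orthonormal eigenbasis. For $\lambda\ge1$ define

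$$
S_\lambda:=(I+\lambda^{-2}A)^{-1},\qquad
\delta_\tau(\lambda)^2:=\sum_k\min\Big(\frac{\mu_k}\lambda,\frac\lambda{\mu_k}\Big)^{2\tau}\mu_k^2u_k^2 .
$$

Thus $\delta_\tau(\lambda)^2$ measures the enstrophy of $u$ near the frequency $\lambda$.

**Lemma 2.1** *Let $u\in V^1$, $0<\tau<1/4$ and $0\le\theta\le1/2$. Then $D_\lambda:=B(S_\lambda u,S_\lambda u)-S_\lambda B(u,u)$ satisfies*

$$
\|D_\lambda\|_{-\theta}\le C(\Omega,\tau)\,\lambda^{-\theta}\delta_\tau(\lambda)^2 .
$$

**Proof.** For $a\in V^1$ and $v,\phi\in V^2$ we have, summing over repeated indices,

$$
\begin{aligned}
b(a,v,A\phi)+b(a,\phi,Av)
={}&\int_\Omega\partial_ka_j\,(\partial_jv_i\,\partial_k\phi_i+\partial_j\phi_i\,\partial_kv_i)\,dx\\
&-\int_\Omega\partial_ia_j\,(q_\phi\,\partial_jv_i+q_v\,\partial_j\phi_i)\,dx .
\end{aligned} \tag{2.5}
$$

For smooth, compactly supported $a$, this follows by interior regularity and integration by parts. The terms containing second derivatives combine into $a\cdot\nabla(\nabla v:\nabla\phi)$, whose integral vanishes. By (2.4), both sides are continuous in $a\in V^1$, which proves (2.5).

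Take $w\in V^\theta$ and put $v:=S_\lambda u$, $z:=u-v=\lambda^{-2}Av$ and $\phi:=S_\lambda w$. Since $w=\phi+\lambda^{-2}A\phi$,

$$
\begin{aligned}
(D_\lambda,w)&=b(v,v,w)-b(u,u,\phi)\\
&=\lambda^{-2}\big[b(v,v,A\phi)+b(v,\phi,Av)\big]-b(z,v,\phi)+b(z,\phi,z).
\end{aligned} \tag{2.6}
$$

Comparison of Fourier coefficients gives, for $\tau\le t\le2-\tau$ and $\theta\le r\le2$,

$$
\|v\|_{1+t}\le\lambda^t\delta_\tau,\qquad
\|z\|_{1-t}\le\lambda^{-t}\delta_\tau,\qquad
\|\phi\|_r\le\lambda^{r-\theta}\|w\|_\theta. \tag{2.7}
$$

Choose $p$ in (2.4) so close to $4$ that $\gamma>2\tau$. By (2.5), the bracket in (2.6) is bounded by

$$
C\|v\|_{1+\gamma/2}\big(\|v\|_{1+\gamma/2}\|\phi\|_{2-\gamma}+\|v\|_{2-\gamma}\|\phi\|_{1+\gamma/2}\big)
\le C\lambda^{2-\theta}\delta_\tau^2\|w\|_\theta .
$$

By (2.2), the last two terms in (2.6) are bounded by

$$
C\|z\|_{1/4}\|v\|_{5/4}\|\phi\|_{1/2}+C\|z\|_{1/2}^2\|\phi\|_1
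\le C\lambda^{-\theta}\delta_\tau^2\|w\|_\theta .\qquad\Box
$$

We state the regularity result for a general linear term, which will be needed in Section 3. Problem $(\mathcal P_\nu)$ is the case $\alpha'=\alpha$, $\ell=\alpha\mathbb Pu_d$, where every $s<1/2$ is allowed.

**Proposition 2.2** *Let (2.1) hold, $0<s<t<1/2$, $\alpha'\ge0$ and $\ell\in V^{t-1}$. Let $(u,f)$ minimize*

$$
\frac{\alpha'}2\|u\|_0^2+\frac\beta2\|u\|_1^2+\frac12\|f\|_0^2-(\ell,u)
$$

*over all feasible pairs. Then*

$$
\|u\|_{1+s}+\nu\|u\|_{2+s}+\|f\|_s\le C, \tag{2.8}
$$

*where $C$ depends only on $\Omega,\beta,s,t$ and a bound for $\|\ell\|_{t-1}$. The middle term is omitted if $\nu=0$.*

**Proof.** Comparison with $(0,0)$ bounds $\|u\|_1+\|f\|_0$. Put

$$
e_k:=\beta\mu_k^2u_k^2+f_k^2,\qquad
T(\lambda):=\sum_k\frac{\mu_k^2}{\lambda^2+\mu_k^2}\,e_k\ \ge\ \frac12\sum_{\mu_k\ge\lambda}e_k .
$$

The pair $(S_\lambda u,\,S_\lambda f+D_\lambda)$ is feasible. Since $I-S_\lambda^2\ge I-S_\lambda\ge0$, minimality gives

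$$
\tfrac12T(\lambda)\le(S_\lambda f,D_\lambda)+\tfrac12\|D_\lambda\|_0^2+(\ell,u-S_\lambda u).
$$

Moreover, $\beta\|u-S_\lambda u\|_{1-t}^2\le\lambda^{-2t}T(\lambda)$. Young's inequality and Lemma 2.1 therefore yield

$$
T(\lambda)\le C\big(\lambda^{-\theta}\|f\|_\theta\,\delta_\tau(\lambda)^2+\delta_\tau(\lambda)^4+\lambda^{-2t}\big). \tag{2.9}
$$

We first gain a small amount of regularity. With $\theta=0$ and $\tau=1/5$, (2.9) gives $T\le C(\delta_\tau^2+\lambda^{-2t})$. Let $0<\sigma\le\frac12\min(\tau,t)$, multiply by $\lambda^{2\sigma-1}$, and integrate over $(1,\Lambda)$. We have

$$
\int_1^\Lambda\lambda^{2\sigma-1}\min(\mu/\lambda,\lambda/\mu)^{2\tau}\,d\lambda\le\frac2\tau\min(\mu,\Lambda)^{2\sigma}.
$$

Hence the finite quantity $\Sigma_\Lambda:=\sum_k\min(\mu_k,\Lambda)^{2\sigma}e_k$ satisfies

$$
\frac1{4\sigma}\Big(\Sigma_\Lambda-\sum_ke_k\Big)\le C_0(\Sigma_\Lambda+1),
$$

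with $C_0$ independent of $\sigma$ and $\Lambda$. Taking also $\sigma\le1/(8C_0)$ and letting $\Lambda\to\infty$, we obtain

$$
\|u\|_{1+\sigma}+\|f\|_\sigma\le C. \tag{2.10}
$$

Now suppose that (2.10) holds for some $\sigma\in(0,t)$. Take $\theta=\sigma$ and $\tau=\sigma/(1+2\sigma)$, so that $\sigma/2<\tau<\min(\sigma,1/4)$. Then $\delta_\tau(\lambda)\le C\lambda^{-\tau}$, and (2.9) gives

$$
T(\lambda)\le C(\lambda^{-\sigma-2\tau}+\lambda^{-2t}).
$$

Summation over dyadic $\lambda$ proves (2.10) for every exponent below $\min(\sigma/2+\tau,t)$. Now $\sigma/2+\tau\ge\big(\frac12+\frac1{1+2t}\big)\sigma$, and the factor in parentheses exceeds $1$. Finitely many repetitions thus reach the exponent $s$.

Finally, $\nu Au=f-B(u,u)$, and (2.3) bounds the middle term of (2.8). $\Box$

**Proposition 2.3** *Let (2.1) hold and $0<s<1/2$. Then*

$$
|\min(\mathcal P_\nu)-\min(\mathcal P_0)|\le C_s\nu^{2s}.
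$$

*Every sequence of global minimizers with $\nu\to0$ has a subsequence converging strongly in $V^{1+s}\times V^s$ to a global minimizer of $(\mathcal P_0)$.*

**Proof.** If $\|f\|_s\le C$ and

$$
\|g\|_0\le C\nu^s,\qquad\|g\|_{-s}\le C\nu^{2s}, \tag{2.11}
$$

then $\|f+g\|_0^2\le\|f\|_0^2+C\nu^{2s}$.

Let $(u,f)$ solve $(\mathcal P_\nu)$, $\nu>0$. By interpolation in (2.8), $g:=-\nu Au$ satisfies (2.11). The pair $(u,f+g)$ is feasible for $(\mathcal P_0)$, which gives one inequality.

Conversely, let $(u,f)$ solve $(\mathcal P_0)$. Put $\lambda=1/\nu$, $v=S_\lambda u$ and $g=D_\lambda+\nu Av$. Lemma 2.1 with $\tau=s/2$, together with $\|v\|_r\le C\lambda^{r-1-s}$ for $r=2$ and $r=2-s$, gives (2.11). The pair $(v,S_\lambda f+g)$ is feasible for $(\mathcal P_\nu)$. As $\|v\|_1\le\|u\|_1$ and $\|v-u\|_0\le C\nu$, the other inequality follows.

The last assertion follows by compactness from (2.8) with a larger exponent. $\Box$

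**Remark 2.4** If $\alpha\mathbb Pu_d\ne0$, comparison with a small multiple of a fixed smooth field gives $\min(\mathcal P_\nu)\le J(0,0)-c$ with $c>0$. Optimal velocities then stay away from zero in $L^2$, so their Reynolds number is indeed of order $1/\nu$.

**Remark 2.5** The assumption $\beta>0$ cannot be dropped. Let $\beta=0<\alpha$, and let $u_d\notin V^1$ be a square-integrable circular vortex supported in a disc inside $\Omega$. It is an $L^2$ limit of smooth, compactly supported circular vortices $v$, and these satisfy $B(v,v)=0$. Hence $\min(\mathcal P_\nu)\to0$ as $\nu\to0$. The optimal velocities converge to $u_d$ in $L^2$ and are unbounded in $V^1$.

## 3 The two-level conceptual algorithm

Let $V_h$, $h\in\{1,\frac12,\frac14,\dots\}$, be finite-dimensional spaces with $V_h\subset V_{h/2}\subset V^t$ for all $t<3/2$. Denote the $L^2$ projector onto $V_h$ by $P_h$. We assume that

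$$
\|v-P_hv\|_r\le Ch^{t-r}\|v\|_t,\qquad
\|v_h\|_t\le Ch^{r-t}\|v_h\|_r\qquad(0\le r\le t<\tfrac32) \tag{3.1}
$$

for $v\in V^t$ and $v_h\in V_h$. On every Lipschitz domain, the spans of the Stokes eigenfunctions with $\mu_k\le1/h$ qualify. On a simply connected polygon, (3.1) expresses the standard properties of the curls of clamped $C^1$ quintic splines on uniformly refined triangulations. Constants may now depend on this family.

By duality, the first estimate in (3.1) also holds for $-3/2<r\le t\le0$. The $V^1$-orthogonal projector $R_h$ onto $V_h$ satisfies

$$
\|v-R_hv\|_1\le Ch^t\|v\|_{1+t},\qquad\|R_hv\|_{1+t}\le C\|v\|_{1+t}\qquad(0\le t<\tfrac12).
$$

Let $X^r$ be the Hilbert space with norm

$$
[v]_r:=\big(\|v\|_{1+r}^2+\nu^2\|v\|_{2+r}^2\big)^{1/2}.
$$

For $\nu=0$ this means $X^r=V^{1+r}$. For a coarse parameter $H$, put

$$
\Pi:=A^{-1}P_HA,\qquad Q:=I-\Pi,\qquad Z:=\{z\in V^1:\ R_Hz=0\}.
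$$

The projectors $\Pi$ and $Q$ are bounded on $V^{1+r}$ and $X^r$ for $|r|<1/2$, uniformly in $H$. A field $z\in V^1$ belongs to $Z$ exactly when $P_HAz=0$. Thus, for $y\in V_H$, the condition $R_Hu=y$ means $u-\Pi y\in Z$. Applying the dual form of (3.1) to $Az$ gives

$$
\|z\|_{1+r}\le CH^{t-r}\|z\|_{1+t}\qquad(z\in Z,\ -\tfrac12<r\le t<\tfrac12). \tag{3.2}
$$

By Proposition 2.2 there is $K$, independent of $H$, with $[\Pi u]_{1/4}\le K-1$ for every globally optimal $u$. Since $\Pi R_H=\Pi$, the compact ellipsoid

$$
Y:=\{y\in V_H:\ [\Pi y]_{1/4}\le K\}
$$

contains the coarse parts $R_Hu$ of all optimal velocities. It depends on $\nu$ but is bounded independently of $\nu$.

Given $y\in Y$ and a previous iterate $(\bar u,\bar f)$, we solve

$$
(\mathcal P_{LQ}^y)\quad
\begin{cases}
\text{Minimize}&J(u,f)+b(u,\bar u,\bar f)\\
\text{subject to}&L_{\bar u}u=f,\quad R_Hu=y,\quad u\in X^0 .
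\end{cases}
$$

Without the condition $R_Hu=y$, this is the step of [7] for unconstrained controls, where the adjoint state equals the control. The sign of the correction term is the one corresponding to the adjoint equation (2.9) of [7]. We write $(u,f)=M_y(\bar u,\bar f)$. With

$$
\mathfrak a_a(u,v):=\alpha(u,v)+\beta(\nabla u,\nabla v)+(L_au,L_av),
$$

the necessary and sufficient optimality condition is

$$
\mathfrak a_{\bar u}(u,v)=\alpha(u_d,v)-b(v,\bar u,\bar f)\qquad\forall v\in Z\cap X^0. \tag{3.3}
$$

**Lemma 3.1** *For every $K_0$ there are $\sigma\in(0,1/4)$ and $C_1$, independent of $H$, with the following property. Let $a\in V^1$, $|a|_*\le K_0$, and let $g$ be a linear functional with $|g(v)|\le[v]_{-\sigma}$ on $Z\cap X^0$. Then the equation $\mathfrak a_a(z,\cdot)=g$ on $Z\cap X^0$ has a unique solution $z$ in that space, and $[z]_\sigma\le C_1$.*

**Proof.** Since $\nu\|Av\|_0\le\|L_av\|_0+K_0\|v\|_1$ and $\beta>0$, the form $\mathfrak a_a$ is uniformly coercive on $X^0$. This gives uniqueness. By (2.3),

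$$
\|L_av\|_r\le C[v]_r,\qquad|\mathfrak a_a(z,v)|\le C[z]_r[v]_{-r}\qquad(|r|\le\tfrac14). \tag{3.4}
$$

Define an operator $\mathcal T_a$ by

$$
\langle\mathcal T_az,v\rangle_{X^0}=\mathfrak a_a(Qz,Qv)+\langle\Pi z,\Pi v\rangle_{X^0}.
$$

It has a uniformly bounded inverse on $X^0$. The space $X^{-r}$ is dual to $X^r$ under the product of $X^0$, so (3.4) shows that $\mathcal T_a$ is uniformly bounded on $X^r$ for $|r|\le1/4$.

Consequently, $\zeta\mapsto A^{\zeta/2}\mathcal T_aA^{-\zeta/2}$ is a uniformly bounded family of operators on the complexification of $X^0$ for $|\operatorname{Re}\zeta|<1/4$. It is holomorphic because its entries in the eigenbasis are. By Cauchy's estimate, its value at a small $\sigma>0$ differs from $\mathcal T_a$ by at most $C\sigma$. A Neumann series shows that $\mathcal T_a$ has a uniformly bounded inverse on $X^\sigma$ for a fixed small $\sigma$.

The functional $g\circ Q$ is represented by an element $\hat g\in X^\sigma$ of bounded norm. Put $z=\mathcal T_a^{-1}\hat g$. Testing with $\Pi z$ gives $\Pi z=0$, so $z$ is the required solution. $\Box$

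Fix $K_0$ so that $|\Pi y|_*\le K_0-1$ for all $y\in Y$ and all $H$, and take $\sigma$ from Lemma 3.1. For $x=(u,f)$ put

$$
|x|_\sigma:=([u]_\sigma^2+\|f\|_\sigma^2)^{1/2},\qquad
\mathcal D_y:=\{x\in X^\sigma\times V^\sigma:\ R_Hu=y,\ |x|_\sigma\le K_1\}.
$$

**Proposition 3.2** *Let (2.1) and (3.1) hold. There are $K_1$ and $H_0>0$, independent of $\nu$, such that the following holds for $H\le H_0$ and $y\in Y$.*

(i) *$M_y$ maps $\mathcal D_y$ into itself and is a contraction with factor $1/2$. Moreover, $(\Pi y,0)\in\mathcal D_y$.*

(ii) *Its fixed point $(u_y,f_y)$ is the unique minimizer of $J$ among all feasible pairs with $R_Hu=y$.*

(iii) *The global minimizers of $(\mathcal P_\nu)$ are exactly the pairs $(u_y,f_y)$ for which $y$ minimizes $j(y):=J(u_y,f_y)$ on $Y$.*

(iv) *For $0<s<1/2$,*

$$
[u_y]_s+\|f_y\|_s+\|\nu(f_y-P_Hf_y)\|_{1+s}\le C_{s,H}.
$$

*For $s=\sigma$, the constant is independent of $H$.*

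**Proof.** (i) For $z\in Z$, estimates (3.2) and (2.2), the latter with exponents $(1-\frac32\sigma,\sigma,\frac12\sigma)$, give

$$
|z|_*\le CH^{\sigma/2}\|z\|_{1+\sigma},\qquad
|b(z,a,g)|\le CH^{\sigma/2}\|z\|_{1-\sigma}\|a\|_{1+\sigma}\|g\|_\sigma. \tag{3.5}
$$

Let $\bar x\in\mathcal D_y$. Once $K_1$ is fixed and $H$ is small, the first estimate, applied to $\bar u-\Pi y$, gives $|\bar u|_*\le K_0$. Apply Lemma 3.1 to $z=u-\Pi y$ in (3.3). Together with (3.4) and (3.5), it yields

$$
|M_y\bar x|_\sigma\le C_2(1+H^{\sigma/2}K_1^2).
$$

Here $C_2$ is independent of $K_1$, $H$ and $y$, and we may assume $C_2\ge[\Pi y]_\sigma$. Choose $K_1=2C_2$ and require $H^{\sigma/2}K_1^2\le1/2$. Then $|M_y\bar x|_\sigma\le\frac34K_1$.

Let $x_i=M_y\bar x_i$ for $i=1,2$, and put $e=u_1-u_2$ and $\bar e=\bar u_1-\bar u_2$. Both belong to $Z$. Subtracting the two equations (3.3), we find

$$
\begin{aligned}
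\mathfrak a_{\bar u_1}(e,v)={}&-(B(\bar e,u_2),L_{\bar u_1}v)-(f_2,B(\bar e,v))\\
&-b(v,\bar e,\bar f_2)-b(v,\bar u_1,\bar f_1-\bar f_2).
\end{aligned}
$$

By (2.3), (3.4) and (3.5), the right-hand side is at most $CK_1H^{\sigma/2}|\bar x_1-\bar x_2|_\sigma[v]_{-\sigma}$ in modulus. Since $f_1-f_2=L_{\bar u_1}e+B(\bar e,u_2)$, Lemma 3.1 gives

$$
|x_1-x_2|_\sigma\le CK_1H^{\sigma/2}|\bar x_1-\bar x_2|_\sigma .
$$

This proves (i) for small $H$.

(ii) The fixed point $(u,f)=(u_y,f_y)$ is feasible. Put

$$
G(v):=\alpha(u-u_d,v)+\beta(\nabla u,\nabla v)+b(u,v,f)+b(v,u,f).
$$

By (2.2) and (2.3), $|G(v)|\le C\|v\|_{1-\sigma}$. For $v\in V^2$ we test (3.3) with $Qv$. As $AQv=(I-P_H)Av$, this gives

$$
\nu(f-P_Hf,Av)=-G(Qv). \tag{3.6}
$$

Hence $\|\nu(f-P_Hf)\|_{1+\sigma}\le C$, which proves (iv) for $s=\sigma$. In particular, $\nu f\in V^1$, and

$$
G(v)+(\nabla(\nu f),\nabla v)=\xi(v):=G(\Pi v)+\nu(P_Hf,Av)\qquad\forall v\in V^1. \tag{3.7}
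$$

The value $\xi(v)$ depends only on $P_HAv\in V_H$. Thus $\xi$ vanishes on $Z$, and $\|\xi\|_{t-1}\le C_{t,H}$ for all $t<1/2$.

Let $(\tilde u,\tilde f)$ be any feasible pair and put $e=\tilde u-u$. Test the difference of the two state equations with $f$. This is permitted because $f\in V^1$ if $\nu>0$, while all terms lie in $V^{-\sigma}$ if $\nu=0$. Using (3.7), we obtain the increment formula

$$
J(\tilde u,\tilde f)-J(u,f)=\xi(e)+\frac\alpha2\|e\|_0^2+\frac\beta2\|e\|_1^2+\frac12\|\tilde f-f\|_0^2+b(e,e,f). \tag{3.8}
$$

By (2.2),

$$
|b(e,e,f)|\le CK_1\|e\|_{1-\sigma}\|e\|_1. \tag{3.9}
$$

If $R_H\tilde u=y$, then $e\in Z$ and $\xi(e)=0$. By (3.2), the right-hand side of (3.9) is then at most $CK_1H^\sigma\|e\|_1^2\le\frac\beta4\|e\|_1^2$ for small $H$. This proves (ii).

(iii) This follows from (ii), because the coarse part of every optimal velocity lies in $Y$.

(iv) For general $e$, interpolation bounds (3.9) by $\frac\beta2\|e\|_1^2+\frac\kappa2\|e\|_0^2$ with a fixed $\kappa$. By (3.8), $(u,f)$ therefore minimizes

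$$
J(\tilde u,\tilde f)-\xi(\tilde u)+\tfrac\kappa2\|\tilde u-u\|_0^2
$$

over all feasible pairs. Proposition 2.2 applies with $\alpha'=\alpha+\kappa$ and $\ell=\alpha\mathbb Pu_d+\kappa u+\xi$, and it bounds $[u]_s+\|f\|_s$. It follows that $|G(v)|\le C_{s,H}\|v\|_{1-s}$, and (3.6) gives the remaining bound. $\Box$

The reduced problem need not be convex. Its dimension is fixed, however, and this allows global minimization without any second-order condition.

**Proposition 3.3** *Let (2.1) and (3.1) hold, fix $H\le H_0$, and put $m=\dim V_H$. The function $j$ is real analytic. For $0<\varepsilon\le1/2$, a feasible pair with cost at most $\min(\mathcal P_\nu)+\varepsilon$ can be constructed from the exact solutions of at most $C|\log\varepsilon|^{m+1}$ problems $(\mathcal P^y_{LQ})$. Neither $C$ nor $m$ depends on $\nu$.*

**Proof.** Use $(u-\Pi y,f)\in(Z\cap X^\sigma)\times V^\sigma$ as the variable of $M_y$. The operator $\mathcal T_{\bar u}$ and the right-hand side of the equation for $u-\Pi y$ depend polynomially on this variable and on $y$. Their coefficients are bounded uniformly in $\nu$.

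Let $y_0\in Y$ and let $x_0$ be the corresponding fixed point. By a Neumann series, the iteration map extends holomorphically, with a uniform bound, to a complex ball of fixed radius about $(x_0,y_0)$. Its derivative in the first variable has norm at most $1/2$ at the centre. By Cauchy's estimates, it is a $3/4$-contraction of a smaller fixed ball about $x_0$ for all complex $y$ with $\|y-y_0\|_1\le\rho$, where $\rho>0$ is fixed.

The resulting fixed point is a uniform limit of holomorphic functions of $y$. It coincides with $(u_y-\Pi y,f_y)$ for real $y\in Y$, provided the radii are small, because $|(u_{y_0},f_{y_0})|_\sigma\le\frac34K_1$. Hence $j$ extends holomorphically near each point of $Y$, with a uniform radius and a uniform bound.

Cover the set $\{y:[\Pi y]_{1/4}\le K-1\}$ by a bounded number of cubes contained in $Y$, of a fixed side length small compared with $\rho$. On each cube, tensor Chebyshev interpolation with $k^m$ nodes approximates $j$ within $C2^{-k}$, and its Lebesgue constant is at most $k^m$. At each node, $2k$ steps of $M_y$ starting from $(\Pi y,0)$ give $j(y)$ within $C4^{-k}$. Thus $Ck^{m+1}$ steps produce polynomials that approximate $j$ within $C2^{-k}$ on the respective cubes.

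Choose $y$ minimizing this piecewise polynomial to within $2^{-k}$. Perform $k$ steps of $M_y$, and let $u$ be the last velocity. The map $N:X^\sigma\to V^0$ is uniformly Lipschitz on bounded sets. Hence the feasible pair $(u,N(u))$ has cost at most $\min(\mathcal P_\nu)+C2^{-k}$. It remains to take $k$ of order $|\log\varepsilon|$. $\Box$

For fixed $m$, the polynomial minimization in this proof needs a number of arithmetic operations polynomial in $k$; see [19].

For small targets no coarse space is needed, and three dimensions can be included. Let $M$ be the original map of [7], defined by $(\mathcal P^y_{LQ})$ without the condition $R_Hu=y$.

**Proposition 3.4** *Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain, $\alpha\ge0$ and $\beta>0$. There are $p>n$, $\rho>0$ and a closed ball about the origin in the solenoidal subspace of $W_0^{1,p}\times L^p$ with the following property. If $\|u_d\|_{L^2}\le\rho$, then, for every $\nu\in[0,1]$, $M$ is a $1/2$-contraction of this ball. Its fixed point is the unique global minimizer of $(\mathcal P_\nu)$.*

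**Proof.** Take $p>3$ sufficiently close to $3$. For the exponents $p$ and $p'$, the projector $\mathbb P$ is bounded, the Stokes operator is invertible and $-A$ generates a bounded analytic semigroup. Moreover, the domain of $A^{1/2}$ is the solenoidal subspace of $W^{1,p}_0$, respectively $W^{1,p'}_0$. See [20, 21] for $n=3$ and [16] for $n=2$.

Consider the linear system

$$
f-\nu Au=g,\qquad\alpha u+\beta Au+\nu Af=\ell,
$$

with $g$ and $A^{-1/2}\ell$ in $L^p\cap V^0$. Its solution is $u=d^{-1}(\ell-\nu Ag)$, $f=g+\nu Au$, where

$$
d:=\alpha+\beta A+\nu^2A^2=(A+\alpha/\zeta)(\zeta+\nu^2A),\qquad
\zeta:=\tfrac12\big(\beta+\sqrt{\beta^2-4\alpha\nu^2}\big).
$$

Here $\operatorname{Re}\zeta\ge\beta/2$. The resolvent estimate and the moment inequality therefore bound $Ad^{-1}$, $\nu A^{3/2}d^{-1}$ and $\nu^2A^2d^{-1}$ on $L^p\cap V^0$ uniformly. It follows that

$$
\|u\|_{W^{1,p}}+\|f\|_{L^p}\le C\big(\|g\|_{L^p}+\|A^{-1/2}\ell\|_{L^p}\big).
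$$

The optimality system defining $x=M\bar x$ is this system with

$$
g=B(\bar u,u),\qquad(\ell,v)=\alpha(u_d,v)-b(\bar u,v,f)-b(v,\bar u,\bar f).
$$

Since $W^{1,p}\subset L^\infty$ and $W^{1,p'}\subset L^{(p/2)'}\cap L^2$, it has the form

$$
x=x_d+\mathcal B_1(\bar x,x)+\mathcal B_2(\bar x,\bar x),
$$

with $\|x_d\|\le C\|u_d\|_{L^2}$ and uniformly bounded bilinear maps $\mathcal B_i$ on $W^{1,p}\times L^p$. For $\bar x$ in a ball of small radius $r$, a Neumann series solves it for $x$. We get $\|x\|\le C(\rho+r^2)$ and a Lipschitz constant at most $C(\rho+r)$. Choosing first $r$ and then $\rho$ proves the contraction property.

At the fixed point, (3.8) holds with $\xi=0$. For $\nu>0$ the adjoint equation gives $f\in V^1$. For $\nu=0$ the test with $f\in L^3$ is justified because the convective terms lie in $L^{3/2}$. For small $r$,

$$
|b(e,e,f)|\le C\|f\|_{L^3}\|e\|_1^2\le\tfrac\beta4\|e\|_1^2,
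$$

which proves global optimality and uniqueness. $\Box$

**Remark 3.5** Under (2.1), the bound (2.8) also holds for global minimizers under the constraint $\|f\|_{L^2}\le R$, for any $R>0$ and all $\nu\le\nu_0(R)$.

To see this, add $\frac k2(\|f\|_0^2-R^2)^+$ to $J$, with $k=\alpha\|u_d\|_{L^2}^2/(4R^2)$. In the proof of Proposition 2.2 this only multiplies the bounds on the terms containing $D_\lambda$ by $1+k$. The penalized minimizers therefore satisfy (2.8), and $\nu\|Au\|_0\le C\nu^s\le R$ for small $\nu$. If $\|f\|_0>R$, differentiation along $(tu,N(tu))$ at $t=1$ gives

$$
0=\alpha(u-u_d,u)+\beta\|u\|_1^2+(1+k)(f,2f-\nu Au)\ge-\tfrac\alpha4\|u_d\|_{L^2}^2+(1+k)R^2>0 .
$$

This is impossible, so the penalized and the constrained problems have the same minimizers.

## 4 The two-level algorithm with a discretization

We return to (2.1) and (3.1). The Galerkin problem, with no stabilization, is

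$$
(\mathcal P_{\nu,h})\qquad\text{Minimize }J(u,f)\quad\text{subject to}\quad u\in V_h,\quad f=P_hN(u).
$$

For $h\le H$, we obtain $(\mathcal P^y_{LQ,h})$ from $(\mathcal P^y_{LQ})$ by taking $u\in V_h$ and replacing the state equation by $f=P_hL_{\bar u}u$.

We now perform one Oseen step on each mesh. Put $h_k=2^{-k}H$ and $(u^0,f^0)=(y,P_HN(y))$. For $k\ge1$, let $(u^k,f^k)$ solve $(\mathcal P^y_{LQ,h_k})$ with $(\bar u,\bar f)=(u^{k-1},f^{k-1})$.

**Proposition 4.1** *Let (2.1) and (3.1) hold, and fix $H$ sufficiently small, independently of $\nu$. Then, for $0<s<1/2$, $y\in Y$ and $k\ge0$,*

$$
E_k:=\|u^k-u_y\|_1+\|f^k-f_y\|_0\le C_{s,H}\,h_k^s,
$$

*with a constant independent of $\nu$, $y$ and $k$.*

**Proof.** Write $(u,f)=(u_y,f_y)$. For $h\le H$ put

$$
\rho=R_hu-u,\qquad\eta=P_hf-f,\qquad\varepsilon_h=\|\rho\|_1+\|\eta\|_0+\|\nu\eta\|_1 .
$$

The spaces are nested, so $\eta=(P_h-I)(f-P_Hf)$. Proposition 3.2(iv) gives

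$$
\varepsilon_h\le Ch^\sigma\quad\text{and}\quad\varepsilon_h\le C_{s,H}h^s. \tag{4.1}
$$

Constants without the index $H$ are independent of $H$ in this proof.

Since $P_hAR_hu=P_hAu$, we have

$$
P_hN(R_hu)=P_hf+P_h\big(B(R_hu,\rho)+B(\rho,u)\big).
$$

By (2.2) and (2.3), it follows that

$$
\|R_hu-u\|_1+\|P_hN(R_hu)-f\|_0\le C\varepsilon_h. \tag{4.2}
$$

In particular, $E_0\le CH^\sigma$.

For $k\ge1$ and $h=h_k$, put

$$
e=u^k-R_hu,\qquad g=f^k-P_hf,\qquad\bar e=\bar u-u,\qquad\bar g=\bar f-f .
$$

Then $e\in V_h\cap Z$ and $\bar e\in Z$. The discrete optimality condition, tested with $e$, reads

$$
\alpha(u^k-u_d,e)+\beta(\nabla u^k,\nabla e)+(f^k,L_{\bar u}e)+b(e,\bar u,\bar f)=0 .
$$

The difference of the state equations, tested with $g$, gives

$$
\|g\|_0^2=(L_{\bar u}e,g)+b(\bar u,\rho,g)+b(\bar e,u,g).
$$

Subtract (3.7) with $v=e$ from the first identity, and use the second to eliminate $(L_{\bar u}e,g)$. The result is

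$$
\begin{aligned}
\alpha\|e\|_0^2+\beta\|e\|_1^2+\|g\|_0^2
={}&b(\bar u,\rho,g)-\alpha(\rho,e)-(\nabla(\nu\eta),\nabla e)-b(\bar u,e,\eta)\\
&+b(\bar e,u,g)-b(\bar e,e,f)-b(e,\bar u,\bar g)-b(e,\bar e,f).
\end{aligned}
$$

In each term of the second line the first argument lies in $Z$. We apply (2.2) with $r_1=1-\sigma$, followed by (3.2), and obtain

$$
E_k\le C(1+\|\bar u\|_{L^\infty})\,\varepsilon_{h_k}+CH^\sigma(1+\|\bar u\|_{1+\sigma})\,E_{k-1}. \tag{4.3}
$$

Suppose that $E_{k-1}\le C_3h_{k-1}^\sigma$. The inverse estimate in (3.1), applied to $\bar u-R_{h_{k-1}}u$, gives $\|\bar u\|_{1+\sigma}\le C(1+C_3)$. Then (3.5), applied to $\bar e$, gives

$$
\|\bar u\|_{L^\infty}\le K_0+CH^{\sigma/2}(1+C_3).
$$

If $H$ is small in terms of $C_3$, (4.3) becomes

$$
E_k\le C_4\varepsilon_{h_k}+\tfrac14E_{k-1}, \tag{4.4}
$$

with $C_4$ independent of $C_3$. Choose first $C_3$ large and then $H$ small. By the first bound in (4.1), induction proves $E_k\le C_3h_k^\sigma$, and hence (4.4), for all $k$. The second bound in (4.1) now gives the assertion, because $2^s/4<1$. $\Box$

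**Proposition 4.2** *Let (2.1) and (3.1) hold, and let $0<s<1/2$. Then*

$$
\sup_{0\le\nu\le1}\big|\min(\mathcal P_{\nu,h})-\min(\mathcal P_\nu)\big|\le C_sh^{2s}.
$$

*Moreover, for a fixed, sufficiently small $H$ there is $h_*>0$, both independent of $\nu$, with the following property. If $h\le h_*$ and $(u_h,f_h)$ is a global minimizer of $(\mathcal P_{\nu,h})$, then $y:=R_Hu_h\in Y$ and*

$$
\|u_h-u_y\|_1+\|f_h-f_y\|_0\le C_sh^s,\qquad J(u_y,f_y)\le\min(\mathcal P_\nu)+C_sh^{2s}.
$$

**Proof.** Let $h\le H$, and let $(u_h,f_h)$ be any feasible pair for $(\mathcal P_{\nu,h})$ with $y=R_Hu_h\in Y$. We keep $u,f,\eta,\varepsilon_h$ from the preceding proof, and now put $e=u_h-u\in Z$. Testing the difference of the state equations with $P_hf$ and using (3.7) gives

$$
\begin{aligned}
J(u_h,f_h)-j(y)={}&\frac\alpha2\|e\|_0^2+\frac\beta2\|e\|_1^2+\frac12\|f_h-f\|_0^2+b(e,e,P_hf)\\
&-\|\eta\|_0^2+(\nabla e,\nabla(\nu\eta))+b(u,e,\eta)+b(e,u,\eta).
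\end{aligned}
$$

Since $\|P_hf\|_\sigma\le CK_1$, we have $|b(e,e,P_hf)|\le\frac\beta4\|e\|_1^2$ for small $H$, as in (3.9). The second line is at most $C\varepsilon_h(\varepsilon_h+\|e\|_1)$ in modulus. With $E=\|e\|_1+\|f_h-f\|_0$, we conclude that

$$
cE^2-C\varepsilon_h^2\le J(u_h,f_h)-j(y)\le C(E^2+\varepsilon_h^2),\qquad c>0. \tag{4.5}
$$

Take $y$ minimizing $j$, and $u_h=R_hu_y$. Then (4.1), (4.2) and (4.5) give

$$
\min(\mathcal P_{\nu,h})\le\min(\mathcal P_\nu)+C_sh^{2s}. \tag{4.6}
$$

We next show that the coarse parts of discrete minimizers lie in $Y$ for $h\le h_*$. Otherwise there are $h_i\to0$, $\nu_i\to\nu$ and discrete minimizers $(u_i,f_i)$ with $[\Pi u_i]_{1/4}>K$, the norm being taken with $\nu_i$. A subsequence converges weakly in $V^1\times V^0$ to a pair $(\hat u,\hat f)$. This pair is feasible for $(\mathcal P_\nu)$, by the compactness of $V^1\subset L^4$ and the density of $\bigcup_hV_h$ in $V^1$.

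We also have $\limsup_i\min(\mathcal P_{\nu_i})\le\min(\mathcal P_\nu)$. For $\nu=0$ this is Proposition 2.3. For $\nu>0$ it follows by using an optimal velocity of $(\mathcal P_\nu)$, which lies in $V^2$, as a competitor. By (4.6) and lower semicontinuity, $(\hat u,\hat f)$ is therefore optimal. Since $\Pi$ has finite rank,

$$
[\Pi u_i]_{1/4}\to[\Pi\hat u]_{1/4}\le K-1,
$$

a contradiction.

For $h\le h_*$, the lower bound in (4.5) thus applies to every discrete minimizer. Together with (4.6), it gives

$$
cE^2+j(y)\le\min(\mathcal P_{\nu,h})+C_sh^{2s}\le\min(\mathcal P_\nu)+2C_sh^{2s}.
$$

As $j(y)\ge\min(\mathcal P_\nu)$, all assertions follow for these $h$. For $h>h_*$ the estimate of the optimal values is immediate, because both lie in $[0,J(0,0)]$. $\Box$

**Remark 4.3** Proposition 4.1 answers the question on simultaneous iteration and refinement in [7, Remark 3.4] affirmatively, for the two-level iteration under (2.1) and (3.1). The convergence is strong and has a rate on general Lipschitz domains, where [7, Remark 3.3] expected only weak convergence.

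**Remark 4.4** The analysis explains why the Oseen linearization suits this problem. At $\nu=0$, transport by $\bar u$ contributes to the principal part of $\mathfrak a_{\bar u}$, and the Oseen step treats it implicitly. The lagged term $b(v,\bar u,\bar f)$ is of lower order by Proposition 2.2, and so it is small on the fine scales.

**Remark 4.5** Large targets in three dimensions remain open. There, scaling introduces an additional factor $\lambda^{1/2}$ in the commutator estimate, and the hole-filling argument fails. Pointwise control constraints are also not covered, because $S_\lambda$ need not preserve them.
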